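# EMPIRICAL PROCESSES INDEXED BY THE IMAGES OF ONE CONVEX SET UNDER A NON-COMPACT FAMILY OF AFFINE MAPS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Gaenssler proved that a Lipschitz family of sets with uniformly thin boundary layers is a Donsker class when its parameter ranges over a compact set of finite dimension. We determine what happens to the images of one convex set when compactness is dropped, the underlying law being uniform on $[0,1]^k$.

For $k\geq 3$ the similar copies of any closed convex set have metric entropy with inclusion $O(\varepsilon^{-(k-2)/2})$ (Section 2). This order is attained by the balls of a suitable norm and by the translates of a suitable unbounded convex set (Section 3). The balls of every norm on $\mathbb R^k$, with arbitrary centres and radii, form a Donsker class for the uniform law if and only if $k\leq 3$. For $k\geq 4$ both the central limit theorem and the law of the iterated logarithm fail for a typical norm, in the sense of Baire category.

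More generally, let $k\geq3$ and consider all affine maps whose vector of singular values lies in a prescribed Borel subset of $[1,\infty)^k$. The largest order of entropy that the images of a convex body can have is $\log(1/\varepsilon)$, $\varepsilon^{-(k-2)/2}$ or $\varepsilon^{-(k-1)/2}$, and an explicit condition on the singular values decides which.

**1. Introduction and preliminaries.** Consider a sample $\xi_1,\xi_2,\ldots$ from Lebesgue measure $\lambda$ on $X:=[0,1]^k$, with empirical measures $\mu_n$. Put

$$\beta_n:=n^{1/2}(\mu_n-\lambda),\qquad \|\beta_n\|_{\mathscr C}:=\sup_{A\in\mathscr C}|\beta_n(A)|.$$

A subset of $\mathbb R^k$ enters only through its trace on $X$, and $d_\lambda(A,B):=\lambda((A\triangle B)\cap X)$.

Our terminology is that of [8]. A class $\mathscr C$ is a *Donsker class* if $\beta_n$, indexed by $\mathscr C$, converges in law to its Gaussian limit for the supremum metric. It is a *Strassen* log log *class* if $\beta_n$ obeys the compact law of the iterated logarithm for that metric. We write $N(\varepsilon,\mathscr C)$ for the least number of subclasses of $d_\lambda$-diameter at most $2\varepsilon$ which cover $\mathscr C$. We write $N_I(\varepsilon,\mathscr C)$ for the least size of a family of Borel subsets of $X$ such that each trace $A\cap X$, $A\in\mathscr C$, lies between two of them whose difference has measure less than $\varepsilon$. Then $N\leq N_I$.

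Gaenssler ([8], Theorem (2.3)) studied the sets $\{x:f(x,z)\geq0\}$, $z\in K$. Here $f$ is continuous in $x$ and uniformly Lipschitz in $z$, and the layers $\{-\varepsilon\leq f(\cdot,z)<\varepsilon\}$ have measure $O(\varepsilon)$ uniformly in $z$. For compact $K\subset\mathbb R^l$ he showed that $N_I$ grows polynomially, so that both limit theorems hold. Euclidean balls and the translates of a fixed convex set are among his examples. In Remarks (2.6) of [8] he singles out compactness as a restriction, and he then removes it for Euclidean balls and orthants. We ask how far it can be removed for a general convex set.

For $k\leq2$ there is no obstruction, since the class of all convex sets is then a Donsker class (cf. Bolthausen [2]). **From now on $k\geq3$.** Two standard arguments then cease to apply. First, the entropy of all convex sets has order $\varepsilon^{-(k-1)/2}$ (Bronshtein [3]), which is too large. Second, Naszódi and Taschuk [14] found a convex body in $\mathbb R^3$ whose translates are not a Vapnik–Chervonenkis class; see [1] for norms and [13], Remark 7.4, for a statistical setting. These examples do not settle the question for $\lambda$, because the translates of a bounded body are covered by Gaenssler's theorem.

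For a non-empty closed convex set $C\subset\mathbb R^k$ let

$$\mathscr T(C)\subset\mathscr H(C)\subset\mathscr S(C)$$

be the classes of its translates, its positive homothets and its similar copies. If $C$ is the unit ball of a norm, $\mathscr H(C)$ consists of all closed balls of that norm. We shall prove:

(1.1) *For every closed convex $C$ we have $\log N_I(\varepsilon,\mathscr S(C))=O(\varepsilon^{-(k-2)/2})$, uniformly in $C$. For $k=3$, $\mathscr S(C)$ is a Donsker class and a Strassen* log log *class. The order $\varepsilon^{-(k-2)/2}$ is attained, even by $\log N$, for the balls of some norm and for the translates of some unbounded closed convex set. For $k\geq4$ both limit theorems fail for these two classes, and also for the balls of a typical norm.*

A *convex body* is a compact convex set with interior points. A property is *typical* if it holds on a dense $G_\delta$-set for the Hausdorff metric, norms being identified with their unit balls.

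The result is part of a classification. Let $\Sigma$ be a non-empty Borel set of vectors $\sigma$ with $\sigma_1\geq\dots\geq\sigma_k>0$. Denote by $\sigma(g)$ the vector of singular values of a matrix $g$, and put

$$\mathscr C(C,\Sigma):=\{gC+z:\ \sigma(g)\in\Sigma,\ z\in\mathbb R^k\}.$$

Call $\Sigma$ *expanding* if $\sigma_k\geq1$ on $\Sigma$. Each $\Sigma$ has exactly one of the following types.

- *Type* 0: $\sigma_2$ is bounded on $\Sigma$.
- *Type* 1: $\sigma_2$ is unbounded, and there is $\kappa\geq1$ such that, for all $\sigma\in\Sigma$ and all $i$, either $\sigma_i\leq\kappa$ or $\sigma_i\geq\sigma_1/\kappa$.
- *Type* 2: for some $i$ there is a sequence in $\Sigma$ along which $\sigma_i\to\infty$ and $\sigma_1/\sigma_i\to\infty$.

For instance, the curves $(t,1,\dots,1)$, $(t,t,1,\dots,1)$ and $(t^2,t,1,\dots,1)$, $t\geq1$, have types 0, 1 and 2. The similarities have type 1. Put

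$$\Phi_0(\varepsilon):=\log(1/\varepsilon),\qquad \Phi_1(\varepsilon):=\varepsilon^{-(k-2)/2},\qquad \Phi_2(\varepsilon):=\varepsilon^{-(k-1)/2}.$$

(1.2) *Let $\Sigma$ be expanding and of type $r$. Then $\log N_I(\varepsilon,\mathscr C(C,\Sigma))=O(\Phi_r(\varepsilon))$ for every convex body $C$, and for some $C$ both $\log N$ and $\log N_I$ have exactly this order. The class $\mathscr C(C,\Sigma)$ is a Donsker class for every convex body if and only if $r=0$, or $r=1$ and $k=3$. The same equivalence holds for Strassen* log log *classes.*

We now collect the known results on which the proofs rest. The letter $c$ denotes positive constants which may change from one occurrence to the next. We write $\mathscr K_q$ for the class of non-empty closed convex subsets of $[0,1]^q$, $\operatorname{Co}$ for the convex hull, and $B(x,\varrho)$ for a closed Euclidean ball. The distance from a point to the empty set is $\infty$.

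(1.3) *If $\mathscr C=\mathscr C(C,\Sigma)$ satisfies $\int_0^1(\log N_I(x^2,\mathscr C))^{1/2}dx<\infty$, then it is a Donsker class and a Strassen* log log *class.*

This combines Dudley [5], Theorem 5.1, with Kuelbs and Dudley [11]; see [8], (2.2) and (3.3). Their Suslin measurability condition follows from [8], (1.3), since the functions $x\mapsto-\operatorname{dist}(g^{-1}(x-z),C)$ on $X$ form a continuous image of a Borel set of parameters.

(1.4) (cf. [8], (2.4)(c)) *For closed convex $A\subset\mathbb R^k$, the points of $X$ within distance $\varepsilon$ of $\partial A$ have measure at most $c\varepsilon$, where $c$ depends only on $k$.*

(1.5) ([3]; [7], Section 8.4) *Let $q\geq2$. As $\varepsilon\to0$, the metric entropy of $\mathscr K_q$ has exact order $\varepsilon^{-(q-1)/2}$, both for the Hausdorff metric and for the measure of the symmetric difference.*

(1.6) ([5], Section 7) *If a class of Borel sets cuts at most $an^a$ subsets from every set of $n\geq1$ points, then $N(\eta,\cdot)\leq(2/\eta)^c$ for $0<\eta\leq1$, where $c$ depends only on $a$.*

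(1.7) *For the uniform law on $[0,1]^3$, the probability that $\|\beta_n\|_{\mathscr K_3}\geq(\log n)^{1/3}$ tends to one* (a weak form of a theorem of Dudley [6]). *On $[0,1]^q$, $q\geq4$, we always have $\|\beta_n\|_{\mathscr K_q}\geq n^{1/2-2/(q+1)}/c$* (Schmidt [15]).

**2. Upper bounds for the entropy with inclusion.** In this section $\Sigma$ need not be expanding.

(2.1) THEOREM. (a) *If $\Sigma$ has type $r$ and $C$ is a convex body, then*

$$\log N_I(\varepsilon,\mathscr C(C,\Sigma))\leq c\,\Phi_r(\varepsilon),\qquad 0<\varepsilon\leq1/2,$$

*where $c$ depends on $k$, $\Sigma$ and $C$.*

(b) *If $\sigma_1\leq\kappa\sigma_k$ on $\Sigma$, then the bound $c\,\Phi_1(\varepsilon)$ holds for every closed convex set $C$, with $c$ depending only on $k$ and $\kappa$.*

One dimension is gained for the following reason. Apart from a subfamily with polynomial covering numbers, every trace on $X$ is close to the convex hull of its own trace on $\partial X$.

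Fix $0<\varepsilon\leq1/2$, and call a quantity *moderate* if it is at most $\varepsilon^{-c}$. Call a closed convex set $A\subset X$ *thick* if it contains a ball of radius $\varepsilon$. Shrinking a thick set $A$ towards a point $x\in A$ by the factor $\varepsilon/(2\sqrt k)$, we see that

$$(+)\qquad A\cap B(x,\varepsilon/2)\ \text{ contains a ball of radius }\ \varepsilon^2/(2\sqrt k).$$

Let $3\eta$ be the volume of such a ball, so that $1/\eta$ is moderate.

(2.2) Lemma. *Let $\mathscr D$ be a class of closed convex subsets of $X$. For a suitable $c$ depending only on $k$:*

(i) *if $\mathscr D$ is a union of $n$ subclasses of Hausdorff diameter at most $2\varepsilon$, then $N_I(c\varepsilon,\mathscr D)\leq2n$;*

(ii) *if all members of $\mathscr D$ are thick, then $N_I(c\varepsilon,\mathscr D)\leq2N(\eta,\mathscr D)$;*

(iii) *if no member of $\mathscr D$ is thick, then $N_I(c\varepsilon,\mathscr D)$ is moderate.*

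Proof. (i) Choose $A$ in one of the subclasses. Every $A'$ in that subclass satisfies

$$\{x:B(x,2\varepsilon)\subset A\}\subset A'\subset\{x\in X:\operatorname{dist}(x,A)\leq2\varepsilon\}.$$

For the first inclusion, note that if $x\notin A'$, then by separation some point of $B(x,2\varepsilon)$ is farther than $2\varepsilon$ from $A'$. Now use (1.4).

(ii) By $(+)$, two thick sets at $d_\lambda$-distance at most $2\eta$ are at Hausdorff distance at most $\varepsilon/2$. Hence (i) applies.

(iii) By John's ellipsoid theorem, a set which is not thick lies in a slab of width $2k\varepsilon$. Rounding the normal and the position of the slab, we obtain moderately many slabs of width $c\varepsilon$ which serve as outer sets. The inner set is $\emptyset$. ∎

For $R\geq1$ let $\mathscr G_R$ consist of the affine bijections $b$ of $\mathbb R^k$ such that $|b(0)|\leq R$ and the linear parts of $b$ and $b^{-1}$ have norm at most $R$.

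(2.3) Lemma. *Let $\mathscr A$ be a class of closed convex subsets of $\mathbb R^k$ which satisfies the hypothesis of* (1.6) *with $a$ depending only on $k$. If $R$ is moderate, then so is $N(\eta,\{bA:b\in\mathscr G_R,\ A\in\mathscr A\})$.*

Proof. If the coefficients of $b,b'\in\mathscr G_R$ differ by at most $\tau$, then $|b'b^{-1}x-x|\leq cR^2\tau$ on $X$. For $x\in bA\triangle b'A$, exactly one of the points $x$ and $b'b^{-1}x$ belongs to $b'A$. Hence (1.4) gives $d_\lambda(bA,b'A)\leq cR^2\tau$. At the cost of an error $\eta/2$ we may therefore restrict $b$ to a subset of $\mathscr G_R$ of moderate size. For each fixed $b$, (1.6) applies to $b\mathscr A$. ∎

The next lemma uses a net of normals, a device familiar from polyhedral approximation (cf. [4]). What matters is that one finite set serves all windows $W$, whatever their size and position.

(2.4) Lemma. *Let $K\subset\mathbb R^m$ be closed and convex, and let $0<\delta\leq1$. There is a set $V\subset K$ of at most $(3/\delta)^m$ points with the following property. If $W\subset\mathbb R^m$ is compact and convex, and some $x\in K\cap W$ satisfies*

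$$\operatorname{dist}\big(x,\operatorname{Co}(K\cap\partial W)\big)>\delta\operatorname{diam}W,$$

*then $W$ meets $V$.*

Proof. Take a $\delta$-net of the unit sphere with at most $(3/\delta)^m$ elements. For each $w$ in the net such that $\langle w,\cdot\rangle$ attains its maximum on $K$, put one maximizer into $V$.

Given $W$ and $x$, choose a unit vector $w'$ with $\langle w',x-y\rangle>\delta\operatorname{diam}W$ for all $y\in K\cap\partial W$. If $w$ belongs to the net and $|w-w'|\leq\delta$, then $\langle w,x-y\rangle>0$ for all these $y$. Thus the cap

$$\{y\in K:\langle w,y\rangle\geq\langle w,x\rangle\}$$

misses $\partial W$. It is connected and contains $x$, so it lies in $W$ and is compact. Therefore $\langle w,\cdot\rangle$ attains its maximum on $K$, and every maximizer lies in $W$. ∎

Proof of Theorem (2.1). For type 2 the assertion follows from (1.5) and (2.2)(i). In the other cases it suffices to bound $N_I(c\varepsilon,\cdot)$, and by (2.2)(iii) we need only consider thick traces $A=(gC+z)\cap X$. In (a), fix $D\geq1$ with $C\subset B(0,D)$.

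*Step 1: a normal form.* Let $\sigma=\sigma(g)$. With a constant $\kappa\geq1$ independent of $g$, there is $m\in\{1,\dots,k\}$ such that

$$\sigma_i\geq\sigma_1/\kappa\quad(i\leq m),\qquad \sigma_i\leq\kappa\quad(i>m).$$

For type 0 we take $m=1$, and in (b) we take $m=k$. If $m<k$, the set $gC+z$ lies in a slab of width $2D\sigma_k$, so thickness gives $\sigma_k\geq\varepsilon/D$.

Write points as $(u,v)\in\mathbb R^{k-m}\times\mathbb R^m$, and write $Y_u:=\{v:(u,v)\in Y\}$ for the sections of a set $Y$. When $m=k$, the variable $u$ is absent and $D$ is never used; this gives the uniformity in (b).

There is a subspace of dimension $k-m$ on which $g$ has norm at most $\kappa$. After a permutation of the coordinates it has the form $\{(u,Lu)\}$, where the entries of $L$ have modulus at most 1. To see this, choose a minor of maximal modulus in a basis matrix and use Cramer's rule. We treat the finitely many choices of $m$ and of the permutation separately. Permuting the coordinates of $C$ accordingly, we may assume that the permutation is the identity.

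For an affine map $\ell:\mathbb R^{k-m}\to\mathbb R^m$ and $s>0$ put

$$Q_{\ell,s}(u,v):=(u,\ell(u)+sv),\qquad C^{\ell,s}:=Q_{\ell,s}^{-1}C.$$

Choose $(u_*,v_*)\in C$ with $g(u_*,v_*)+z\in X$, and set

$$\ell(u):=v_*+L(u-u_*),\qquad s:=1/\sigma_1,\qquad b:=gQ_{\ell,s}+z.$$

The linear part of $b$ is $(u,v)\mapsto g(u,Lu)+s\,g(0,v)$. Its norm is at most $c$, and the modulus of its determinant is

$$\sigma_1\cdots\sigma_k\,\sigma_1^{-m}\geq\kappa^{-m}(\varepsilon/D)^{k-m}.$$

Moreover, $b(u_*,0)\in X$ and $|u_*|\leq D$. Hence, for a moderate $R$ independent of $A$,

$$A=bC^{\ell,s}\cap X,\qquad b\in\mathscr G_R.\tag{2.5}$$

*Step 2: type* 0. Here $m=1$, and $(u,v)\in C^{\ell,s}$ means that $\ell(u)+sv$ lies in the interval $C_u$. The trace of $C^{\ell,s}$ on $n$ given points is therefore determined by the position of $(\ell,s)\in\mathbb R^{k+1}$ relative to at most $2n$ hyperplanes. There are at most $cn^{k+1}$ such positions. By (2.5), (2.3) and (2.2)(ii), $N_I(c\varepsilon,\cdot)$ is moderate, as required.

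It remains to obtain the bound $c\,\Phi_1$ for type 1 and in (b). Put $\hat A:=\operatorname{Co}(A\cap\partial X)$. Call a thick trace $A$ *ordinary* if all its points are within $\varepsilon$ of $\hat A$, and *exceptional* otherwise.

*Step 3: ordinary sets.* By (1.5) with $q=k-1$, the closed convex subsets of a facet of $X$ fall into at most $\exp(c\,\Phi_1(\varepsilon))$ classes of Hausdorff diameter at most $\varepsilon$, the empty set forming a class by itself. Suppose that two ordinary sets $A,A'$ have traces in the same class on each of the $2k$ facets. Then $\hat A$ and $\hat A'$ are within Hausdorff distance $\varepsilon$, and so $A$ and $A'$ are within $2\varepsilon$. By (2.2)(i), the ordinary sets satisfy $\log N_I(c\varepsilon,\cdot)\leq c\,\Phi_1(\varepsilon)$.

*Step 4: exceptional sets.* We show that for these sets the map $\ell$ in (2.5) can be taken from a list of moderate length. Put

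$$R_1:=R(R+\sqrt k),\qquad \varrho:=\frac{\varepsilon^2}{2R\sqrt k},\qquad h:=\frac{\varrho}{2k},\qquad \delta:=\frac{\varepsilon}{4RR_1}.$$

For every $u\in h\mathbb Z^{k-m}$ fix, independently of $A$, a set $V(u)$ given by (2.4) for $K=C_u$.

Let $A$ be exceptional and represented as in (2.5). Put $W:=b^{-1}X\subset B(0,R_1)$. Apply $(+)$ at a point of $A$ farther than $\varepsilon$ from $\hat A$, and take preimages under $b$. We find in $C^{\ell,s}\cap W$ a ball of radius $\varrho$ all of whose points are farther than $\varepsilon/(2R)$ from

$$b^{-1}\hat A=\operatorname{Co}(C^{\ell,s}\cap\partial W).$$

By the choice of $h$, this ball contains points $(u_i,v_i)$, $0\leq i\leq k-m$, with $u_0\in h\mathbb Z^{k-m}$ and $u_i=u_0+he_i$ for $i\geq1$. The sections $C_{u_i}$ are non-empty, so $|u_i|\leq D$.

Consider the windows $W^{(i)}:=\ell(u_i)+sW_{u_i}$, which have diameter at most $2sR_1$. The point $\ell(u_i)+sv_i$ lies in $C_{u_i}\cap W^{(i)}$. Since $\{u_i\}\times\partial(W_{u_i})\subset\partial W$, its distance from $\operatorname{Co}(C_{u_i}\cap\partial W^{(i)})$ exceeds

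$$s\varepsilon/(2R)=2sR_1\delta.$$

Lemma (2.4) yields points $p_i\in V(u_i)\cap W^{(i)}$. In particular, $|p_i-\ell(u_i)|\leq sR_1$.

Let $\ell'$ be the affine map with $\ell'(u_i)=p_i$ for all $i$. It is determined by $u_0$ and the points $p_i$, so there are only moderately many possibilities for it. The affine map $w:=(\ell'-\ell)/s$ satisfies $|w(u_i)|\leq R_1$ for all $i$, and therefore has moderate coefficients. With $S(u,v):=(u,v+w(u))$ we have $Q_{\ell',s}=Q_{\ell,s}S$. Consequently,

$$A=bS\,C^{\ell',s}\cap X,\qquad bS\in\mathscr G_{R'},$$

for a moderate $R'$ independent of $A$.

Now fix $\ell'$. By the convexity of $C$, a given point belongs to $C^{\ell',s}$ for an interval of values of $s$. Hence $\{C^{\ell',s}:s>0\}$ cuts at most $4n+1$ subsets from $n$ points. We apply (2.3), sum over $\ell'$ and use (2.2)(ii). This shows that $N_I(c\varepsilon,\cdot)$ is moderate for the exceptional sets. Since $\log(1/\varepsilon)\leq c\,\Phi_1(\varepsilon)$, the proof is complete. ∎

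(2.6) Examples. (a) For $k=3$ we obtain $\log N_I(\varepsilon,\mathscr S(C))\leq c\varepsilon^{-1/2}$ with an absolute constant. By (1.3), both limit theorems hold for the similar copies of any closed convex set in $\mathbb R^3$, bounded or not. This includes the balls of any norm.

(b) They also hold for $\mathscr C(C,\Sigma)$, with $C$ a convex body, whenever $\Sigma$ has type 0, or has type 1 and $k=3$.

(c) The uniformity in (a) allows the whole of $\mathbb R^3$ as sample space. Let $\mu$ have a density bounded by $a_j>0$ on the $j$-th cube of the unit lattice, where $\sum_j a_j^{1/3}<\infty$. On that cube use inner and outer sets of Lebesgue precision $\varepsilon_j:=\varepsilon a_j^{-2/3}$; if $\varepsilon_j>1/2$, use only $\emptyset$ and the cube. The total error is at most $2\sum a_j\varepsilon_j\leq c\varepsilon$. The logarithm of the number of pairs is at most $c\sum\varepsilon_j^{-1/2}\leq c\varepsilon^{-1/2}$. The theorems quoted in (1.3) apply to any law, so $\mathscr S(C)$ is a $\mu$-Donsker class. This covers all non-degenerate normal laws on $\mathbb R^3$.

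**3. Convex sets for which the bounds are attained.** For type 0 every convex body attains the order $\Phi_0$. Indeed, the continuous function $z\mapsto\lambda((gC+z)\cap X)$ takes all values in some non-degenerate interval. The other two types are covered by the following result.

(3.1) THEOREM. *Let $\Sigma$ be expanding and of type $r\in\{1,2\}$.*

(a) *For each $C$ in a dense set of convex bodies there is a constant $c$ such that*

$$\log N(\varepsilon,\mathscr C(C,\Sigma))\geq\Phi_r(\varepsilon)/c\quad\text{for all small }\varepsilon.$$

(b) *If $r=2$ or $k\geq4$, then for a typical convex body $\mathscr C(C,\Sigma)$ is neither a Donsker class nor a Strassen* log log *class.*

(c) *Both assertions hold for $\mathscr H(C)$ in place of $\mathscr C(C,\Sigma)$, with $r=1$. All these assertions also hold within the space of bodies symmetric about the origin.*

We first isolate the property to be constructed. For $q\in\{k-1,k\}$ let $\mathscr F_q$ be the set of convex functions $\psi:\mathbb R^{q-1}\to\mathbb R$ with

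$$|\psi(0)|\leq q,\qquad |\psi(y)-\psi(y')|\leq\|y-y'\|_1.$$

It is separable for locally uniform convergence. We regard $\mathscr F_{k-1}$ as a subset of $\mathscr F_k$ whose members do not depend on the last variable. Put

$$\Gamma_\psi:=\{x\in X:x_1\geq\psi(x_2,\dots,x_q)\},\qquad \mathscr E_q:=\{\Gamma_\psi:\psi\in\mathscr F_q\}.$$

Call $\mathscr C$ *$q$-rich* if there is an affine bijection $T$ with $TX\subset X$ such that $\mathscr E_q$ lies in the $d_\lambda$-closure of $T^{-1}\mathscr C$.

Let $\zeta_1,\zeta_2,\ldots$ be independent symmetric signs, independent of the sample, and define

$$Z_n(\mathscr C):=\sup_{\mathscr C'}\ \mathrm E\max_{A\in\mathscr C'}\Big|\sum_{i\leq n}\zeta_i1_A(\xi_i)\Big|,$$

where $\mathscr C'$ runs over the finite subclasses of $\mathscr C$. For finite classes the usual symmetrization inequalities read

$$\tfrac12\,\mathrm E\|\beta_n\|_{\mathscr C'}\leq n^{-1/2}Z_n(\mathscr C')\leq2\,\mathrm E\|\beta_n\|_{\mathscr C'}+1.\tag{3.2}$$

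(3.3) Lemma. *If $\mathscr C$ is $q$-rich, then $\log N(\varepsilon,\mathscr C)\geq\varepsilon^{-(q-1)/2}/c$ for small $\varepsilon$, and $Z_n(\mathscr C)\geq Z_n(\mathscr K_q)/c$ for all $n$. If moreover $q\geq3$, then*

$$(*)\qquad \sup_{n\geq2}\ n^{-1/2}(\log n)^{-1/4}Z_n(\mathscr C)=\infty.$$

*Any class satisfying $(*)$ is neither a Donsker class nor a Strassen* log log *class.*

Proof. View $\mathscr E_q$ as a class of subsets of $[0,1]^q$. A set $A\in\mathscr K_q$ is the intersection of its supporting half-spaces. Normalize their outer normals by $\|w\|_\infty=1$, and group them according to the $2q$ facets of $[-1,1]^q$. The group with $w=(-1,w')$ cuts out $\Gamma_\psi$, where

$$\psi(y):=\max_{\|w'\|_\infty\leq1}\Big(\langle w',y\rangle-\max_{x\in A}\langle(-1,w'),x\rangle\Big)$$

belongs to $\mathscr F_q$. Thus $A$ is an intersection of $2q$ sets, taken from $2q$ fixed images of $\mathscr E_q$ under symmetries of the cube. With $p:=\lambda(TX)$ it follows that

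$$N(2q\varepsilon,\mathscr K_q)\leq N(\varepsilon,\mathscr E_q)^{2q}\leq N(p\varepsilon,\mathscr C)^{2q}.$$

The entropy bound now follows from (1.5).

The indicator of an intersection of $2q$ sets $A_l$ equals $(\sum_l1_{A_l}-2q+1)^+$. The contraction inequality ([12], Theorem 4.12) says that composition with a 1-Lipschitz function vanishing at 0 multiplies an expected maximum of the above kind by at most 2. Hence

$$Z_n(\mathscr K_q)\leq4q\,Z_n(\mathscr E_q).$$

Next, $Z_n$ is non-decreasing and subadditive in $n$, so $Z_\nu\geq\nu Z_n/(2n)$ for $0\leq\nu\leq n$. Let $\nu$ be the number of the points $\xi_1,\dots,\xi_n$ that fall in $TX$. Discarding the other terms by Jensen's inequality and conditioning on $\nu$, we get for finite $\mathscr C'\subset\mathscr C$

$$Z_n(\mathscr C')\geq\mathrm E\,Z_\nu(T^{-1}\mathscr C')\geq\tfrac p2\,Z_n(T^{-1}\mathscr C').$$

For a finite class, $Z_n$ depends $d_\lambda$-continuously on its members. Therefore $Z_n(\mathscr C)\geq\frac p2Z_n(\mathscr E_q)$, which gives the second assertion.

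Every member of $\mathscr K_q$ is a decreasing limit of polytopes in the cube with rational vertices. So (3.2) extends to $\mathscr K_q$, and (1.7) gives $(*)$ for $q\geq3$.

Finally, either limit theorem would make $(\log n)^{-1/4}\|\beta_n\|_{\mathscr C}$ bounded in probability. Changing one observation changes $\|\beta_n\|_{\mathscr C'}$ by at most $n^{-1/2}$, so its variance is at most 1 by the Efron–Stein inequality. We would obtain $\mathrm E\|\beta_n\|_{\mathscr C'}\leq c(\log n)^{1/4}$ uniformly over finite $\mathscr C'\subset\mathscr C$. By (3.2), this contradicts $(*)$. ∎

The idea of building many prescribed pieces into one convex set goes back at least to Grzaślewicz [9], and it also underlies the example in [14]. Here the pieces must be recovered by a prescribed sequence of linear maps.

(3.4) Lemma. *Let $g_j=\operatorname{diag}(\gamma_{j1},\dots,\gamma_{jk})$, where $\gamma_{j1}\geq\gamma_{jl}\geq1$ for all $l$ and $\gamma_{jk}\to\infty$. Put $q:=k$ if $\gamma_{j1}/\gamma_{jk}\to\infty$, and $q:=k-1$ otherwise. After passing to a subsequence, one can find a convex function $\varphi$ on $\mathbb R^{k-1}$ with $|\varphi(y)|\leq2\|y\|_1$, and vectors $z_j$, such that, with $\Gamma:=\{x:x_1\geq\varphi(x_2,\dots,x_k)\}$,*

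(i) *$g_j^{-1}(X-z_j)\subset[0,3]^k$ for all $j$;*

(ii) *the class $\{g_j\Gamma+z_j:j\geq1\}$ is $q$-rich.*

Proof. *The case $q=k$.* Every sequence in $[1,\infty)$ has a subsequence in which each term is at most twice every later term. Every sequence tending to infinity has a subsequence growing by a factor of at least 24 at each step. Apply these two observations to the sequences $\gamma_{jl}$ and $\gamma_{j1}/\gamma_{jl}$. For $i\neq j$ the ratios $\alpha_l:=\gamma_{il}/\gamma_{jl}$ then satisfy

$$\alpha_l\leq2,\quad\alpha_k\leq\tfrac1{24}\quad\text{if }i<j;\qquad\alpha_l\leq2\alpha_1,\quad\alpha_k\leq\tfrac1{24}\alpha_1\quad\text{if }i>j.\tag{3.5}$$

Put $\theta:=1/(8k)$. For an arbitrary sequence $\psi_j\in\mathscr F_k$ define

$$F_j:=\{x:x_1\geq x_k-1+\theta\psi_j(x_2,\dots,x_{k-1},2x_k-4)\},\qquad\Gamma:=\bigcap_jg_j^{-1}F_j.$$

Note that $\theta(k+4)\leq1/2$. Each $g_j^{-1}F_j$ is the epigraph of a convex function which is 2-Lipschitz for $\|\cdot\|_1$ and whose value at 0 lies in $[-2/\gamma_{j1},0]$. The supremum $\varphi$ of these functions is 2-Lipschitz and vanishes at 0. So $\Gamma$ has the required form.

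Every $F_i$ contains the set

$$\Big\{x:\ x_1\geq-\tfrac12+2|x_k|+\theta\sum_{1<l<k}|x_l|\Big\}.$$

Let $Y:=X+e_1+2e_k$ and $i\neq j$. For $x\in Y$, the point $g_ig_j^{-1}x=(\alpha_lx_l)_l$ belongs to this set, because (3.5) gives

$$-\tfrac12+6\alpha_k+\theta\sum_{1<l<k}\alpha_l\leq-\tfrac12+\tfrac12\max(1,\alpha_1)\leq\alpha_1\leq\alpha_1x_1.$$

Hence $g_j\Gamma\cap Y=F_j\cap Y$. With $z_j:=-e_1-2e_k$ we obtain (i) and

$$(g_j\Gamma+z_j)\cap X=\{x\in X:x_1\geq x_k+\theta\psi_j(x_2,\dots,x_{k-1},2x_k)\}.\tag{3.6}$$

The map

$$T(x):=(\theta x_1+x_k/2,\ x_2,\dots,x_{k-1},\ x_k/2)$$

takes $X$ into itself, and the preimage of (3.6) has trace $\Gamma_{\psi_j}$ on $X$. Choosing $(\psi_j)$ dense in $\mathscr F_k$ proves (ii).

*The case $q=k-1$.* Let $\tau_j:=\gamma_{jk}^{1/2}$, and let $\tilde g_j$ be $g_j$ with its last entry replaced by $\tau_j$. Since $\gamma_{j1}/\tau_j\geq\tau_j\to\infty$, the preceding construction applies to $\tilde g_j$. Use it with a sequence $\psi_j\in\mathscr F_{k-1}$ in which each member of a countable dense set occurs infinitely often.

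Put $z_j:=-e_1-2\tau_je_k$. Then $g_j\Gamma+z_j$ arises from $\tilde g_j\Gamma-e_1-2e_k$ by stretching the last coordinate by the factor $\tau_j\geq1$. Thus (i) persists, and (3.6) gives

$$(g_j\Gamma+z_j)\cap X=\{x\in X:x_1\geq x_k/\tau_j+\theta\psi_j(x_2,\dots,x_{k-1})\}.$$

As $\tau_j\to\infty$, (ii) holds with $T(x):=(\theta x_1,x_2,\dots,x_k)$. ∎

Proof of Theorem (3.1). If $r=2$, take an index $i$ and a sequence in $\Sigma$ as in the definition of that type. If $r=1$, take $i=2$ and a sequence with $\sigma_2\to\infty$. Arrange each vector of the sequence on the diagonal of a matrix $g_j$, with $\sigma_1$ first and $\sigma_i$ last. Since $\Sigma$ is expanding, Lemma (3.4) applies, with $q=k-2+r$. For homothets take $g_j=jI$, so that $q=k-1$.

We show that every polytope $P$ with interior points is a limit of convex bodies whose classes are $q$-rich. A rigid motion of $C$ does not change $\mathscr C(C,\Sigma)$. We may therefore assume that $P\subset\{x_1\geq0\}$ and that 0 lies in the relative interior of a facet. Let $P'$ be obtained by replacing the facet inequality $x_1\geq0$ by $x_1\geq-1$. It is a polytope with 0 in its interior. For small $t>0$ put

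$$\Lambda:=\operatorname{diag}(t^2,t,\dots,t),\qquad C:=P'\cap\Lambda\Gamma.$$

The set $\Lambda\Gamma$ is the epigraph of $t^2\varphi(y/t)$, whose modulus is at most $2t\|y\|_1$. Hence $C$ is a convex body for small $t$, and $C\to P$ as $t\to0$.

For small $t$ the sets $C$ and $\Lambda\Gamma$ coincide on $\Lambda[0,3]^k$. Since $\Lambda$ commutes with $g_j$, it follows from (3.4)(i) that

$$(g_jC+\Lambda z_j)\cap\Lambda X=\Lambda\big((g_j\Gamma+z_j)\cap X\big).$$

Thus the sets $g_jC+\Lambda z_j$ form a $q$-rich class, with $\Lambda T$ in place of $T$.

If $P$ is symmetric about a point $o$, we relax the opposite facet inequality as well in defining $P'$, and take

$$C:=P'\cap\Lambda\Gamma\cap(2o-\Lambda\Gamma).$$

This body is symmetric about $o$ and tends to $P$. Since the first coordinate of $o$ is positive, the third set contains $\Lambda[0,3]^k$ for small $t$. The argument is then unchanged.

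For homothets we must still undo the initial rotation. It commutes with the scalar matrices $g_j$, and for small $t$ the rotated window $\Lambda X$ can be translated into $X$. So richness is preserved.

Polytopes are dense among convex bodies, and symmetric polytopes are dense among symmetric bodies. Lemma (3.3) now gives (a) in all its versions.

Under the assumption of (b) we have $q\geq3$, so $(*)$ holds for a dense set of bodies. For fixed $g$ and $z$, the map $C\mapsto gC+z$ is continuous from the Hausdorff metric to $d_\lambda$. Hence $C\mapsto Z_n(\mathscr C(C,\Sigma))$ is a supremum of continuous functions, and is lower semicontinuous. The bodies satisfying $(*)$ therefore form a $G_\delta$-set. The same reasoning applies to $\mathscr H(C)$ and to symmetric bodies. The last assertion of (3.3) completes the proof. ∎

If the convex set may be unbounded, translations alone suffice.

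(3.7) Example. Let $\psi_1,\psi_2,\ldots\in\mathscr F_{k-1}$ be as in the second case of (3.4), and put $M:=4k$. Define

$$\varphi(x_2,\dots,x_k):=\sup_{i\geq1}\big(\psi_i(x_2,\dots,x_{k-1})-M^i-M^{-i}x_k\big),\qquad C:=\{x:x_1\geq\varphi(x_2,\dots,x_k)\}.$$

The function $\varphi$ is finite, convex and Lipschitz. Suppose that $x_2,\dots,x_{k-1}\in[0,1]$ and $M^{2j}\leq x_k\leq M^{2j}+1$. The $j$-th term of the supremum is then at least $-2k-2M^j-1$. Every other term is at most

$$2k-M^i-M^{2j-i}\leq2k-M^{j+1},$$

which is smaller. Consequently,

$$(C+2M^je_1-M^{2j}e_k)\cap X=\{x\in X:x_1\geq\psi_j(x_2,\dots,x_{k-1})-M^{-j}x_k\}.$$

Hence $\mathscr T(C)$ is $(k-1)$-rich, with $T$ the identity. By (2.1)(b) and (3.3), its entropy has exact order $\varepsilon^{-(k-2)/2}$, and both limit theorems fail for $k\geq4$. The function

$$f(x,z):=x_1-z_1-\varphi(x_2-z_2,\dots,x_k-z_k),\qquad z\in\mathbb R^k,$$

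which defines this class, satisfies every hypothesis of Theorem (2.3) of [8] except the compactness of the parameter set.

Statements (1.1) and (1.2) now follow from (2.1), (2.6), (3.1) and (3.7), together with the observation on type 0 at the beginning of this section.

(3.8) Remarks. (a) For $k\geq5$ the examples have an exact rate of uniform convergence. Let $\mathscr C$ be the class in (3.7), or one of the $(k-1)$-rich classes of balls constructed in the proof of (3.1). Then, for large $n$,

$$n^{-2/k}/c\leq\mathrm E\sup_{A\in\mathscr C}|\mu_n(A)-\lambda(A)|\leq c\,n^{-2/k}.$$

The lower bound follows from (3.2), (3.3) and (1.7).

The upper bound holds for every $\mathscr S(C)$, by the standard chaining argument. Put $a:=(k-2)/2>1$, and choose $J$ with $2^{-J}\leq n^{-2/k}<2^{1-J}$. Passing to inner and outer sets of precision $2^{-J}$ costs at most $2^{-J}$. Chain these through the sets of precision $2^{-j}$, $1\leq j\leq J$. By (2.1)(b), level $j$ has at most $\exp(c2^{ja})$ links, each bounded by 1 and of variance at most $c2^{-j}$. Bernstein's inequality bounds their total expected contribution by

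$$c\sum_{j=1}^{J}\big(2^{j(a-1)/2}n^{-1/2}+2^{ja}n^{-1}\big)\leq c\,n^{-2/k}.$$

(b) The assumption that $\Sigma$ is expanding cannot be omitted from (3.1). The volume-preserving maps have type 2. For them, a thick image of a body $C\subset B(0,D)$ has $\sigma_k\geq\varepsilon/D$, and hence $\sigma_1\leq(D/\varepsilon)^{k-1}$. The corresponding affine maps lie in $\mathscr G_R$ for a moderate $R$. By (2.2) and (2.3), the entropy with inclusion is therefore $O(\log(1/\varepsilon))$.

(c) By Klee [10], a typical convex body is strictly convex and has a boundary of class $C^1$. The bodies in (3.1)(b) may thus be taken to have both properties.
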